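# Transfer from Missing-Data Pretraining to Arbitrary Sample Weights: An Invariance Principle for Weighted Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with weighted attention, pretrained on missing-data tasks, has been observed to perform well on causal tasks. Existing guarantees do not explain this, because they require the pretraining distribution to cover the evaluation tasks. We prove an invariance principle that does. Suppose a network's pre-activations are stable under changes of the sample weights on one task. Then its risk is nearly the same on every task whose weights have the same first $k$ moment measures. Stability is assumed on the first task only, and the network may be deep and have very large parameters. For total influence $\Gamma$ and maximal influence $1/r$, the error has order $\Gamma/r^k$, and this order is sharp. Missing-data tasks can match the first two moment measures of any weighted task with weights bounded above and below. As a consequence, stability-constrained pretraining on polynomially many tasks attains the nonparametric minimax rate simultaneously for all bounded weight mechanisms, in regression and classification. Only the target populations need to be covered.

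## 1 Introduction

Sample weights allow one prediction method to solve statistically different problems. The following two examples use the same weighted loss, although their weights are generated in different ways.

**Example 1 (Complete cases).** A row $(X,Y)$ is observed with probability $\pi_S(X,Y)$, and each observed row receives weight $1/\pi_S(X,Y)$. The weight is a function of the row.

**Example 2 (Outcome-weighted learning).** A patient with covariates $X$ receives treatment $A$ with probability $\pi_A(X)$ and has outcome $R\ge0$. The best treatment rule is found by classifying $A$ from $X$ with weight $R/\pi_A(X)$ (Zhao et al., 2012). The weight is random given the row $(X,A)$.

Xia, He, Kong and Lin (2026) added weighted attention to a tabular foundation model and fine-tuned it on missing-data tasks. The resulting model, WeightedPFN, also did well on causal tasks such as Example 2. Their risk bound assumes that the evaluation task distribution has a bounded density with respect to the pretraining task distribution. When $R$ is continuous, the law in Example 2 is singular to every law in Example 1, so no such density exists. Perturbing the pretraining weights covers only the perturbation laws that are simulated. Xia et al. leave open the conditions under which missing-data pretraining generalizes to other weighted problems.

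Some condition is necessary, since a network can recognize a weight mechanism and be accurate only on the mechanisms it has seen. We show that a network can do this only if it is already unstable on its pretraining data. There are three results.

First, we prove an invariance principle whose hypothesis concerns only one of the two tasks being compared (Theorem 3.1). It applies to multi-head softmax Transformers with GELU activations and layer normalization. Depth and parameter size do not enter the error bound. They appear only in a side condition that is polynomial in the depth and in the logarithm of the parameter size.

Second, we show that the error bound is attained (Theorem 3.2). At fixed depth this gives exact exponents for a context of $n$ rows. Transfer from a suitably matched missing-data task is guaranteed when no insertion of $n^{1/3+\epsilon}$ rows moves a pre-activation by more than one. It can fail at $n^{1/3}$. If only the target population is matched, the threshold is $n^{1/2}$.

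Third, we remove the weight mechanism from the coverage assumption (Theorem 3.3). A Transformer pretrained under a stability constraint attains the rate $n^{-2s/(2s+d)}$ for every smoothness $s>0$. This holds even if the weight mechanism is chosen adversarially after pretraining.

### 1.1 Related work

Kim et al. (2024) and Ching et al. (2026) prove minimax rates for in-context regression under the pretraining distribution. Guarantees under task shift require a bounded density ratio (Xia et al., 2026) or a bounded $\chi^2$-divergence (Ma et al., 2025), or they pay a Wasserstein distance between task distributions (Liu et al., 2026). None gives a vanishing error between Examples 1 and 2. Weights can also be removed by rejection sampling or resampling (Zadrozny et al., 2003; Tolkowsky et al., 2026). That discards or repeats rows and does not describe a model that receives the weights.

Nagler (2023) studies the sensitivity of a fixed Transformer to single context rows. Central limit theorems for attention are given by Bruno et al. (2026) and Srakar (2026). Giovagnini et al. (2026) apply Lindeberg's method to the random parameters of a network. Here the parameters are arbitrary and may depend on $n$.

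Our proof uses Lindeberg's replacement method in the form developed for low-influence functions by Chatterjee (2006) and Mossel et al. (2010). That method needs derivative bounds along the whole replacement path. The idea of carrying such bounds along the path from one endpoint comes from random matrix theory (Tao and Vu, 2011; Knowles and Yin, 2017). The new ingredient is a potential that makes this possible for an arbitrary Transformer. The role of the second moment of the weights is classical in survey sampling (Kish, 1965) and in the weighted bootstrap (Præstgaard and Wellner, 1993).

### 1.2 Outline

Section 2 defines the tasks, the architecture and the training objective. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Methodology

A *task* is a law $P$ of $(Z,W)$, where $Z=(X,Y)\in[0,1]^d\times[-1,1]^q$. For classification, $Y$ is the indicator vector of the label. Weighted attention ignores the scale of the weights, so we normalize them by
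$$\mathbb E_PW=1,\qquad 0\le W\le B_W .$$
A row of weight zero is a missing row. The context $\mathcal D_n$ consists of $n\ge\max(3,B_W)$ independent draws from $P$.

The *population* of the task is the probability measure $Q_P=\mathbb E_P[W\mathbf 1\{Z\in\cdot\}]$. The target is $m_P(x)=\mathbb E_{Q_P}(Y\mid X=x)$, and the weighted excess risk of a predictor $f$ is
$$\mathcal E_P(f)=\mathbb E_P\int|f(\mathcal D_n,x)-m_P(x)|^2\,Q_P(dx).$$

### 2.1 Weighted tasks and their missing-data twins

We write $P\sim_kP'$ if the two tasks have the same first $k$ moment measures:
$$\mathbb E_P[W^j\mathbf 1\{Z\in\cdot\}]=\mathbb E_{P'}[W^j\mathbf 1\{Z\in\cdot\}],\qquad j=1,\dots,k.$$
Thus $P\sim_1P'$ says only that the populations agree. The laws of $Z$ and of $W$ given $Z$ may both differ.

Let $w_j(z)=\mathbb E_P(W^j\mid Z=z)$. The *twin* $P^\dagger$ of $P$ draws $Z$ as under $P$ and sets
$$W=\frac{w_2(Z)}{w_1(Z)}\ \text{ with probability }\frac{w_1(Z)^2}{w_2(Z)},\qquad W=0\ \text{ otherwise},$$
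with $0/0=0$. Computing two conditional moments gives $P^\dagger\sim_2P$.

If $w_1\ge c>0$, the twin is an instance of Example 1. Its rows of positive weight are distributed as the complete cases from $Q_P$ under $\pi_S=c\,w_1/w_2$, and their weights are $c/\pi_S$. The retained fraction $w_1^2/w_2$ is a local form of Kish's effective sample size. For Example 2,
$$\pi_S(x,a)\ \propto\ \pi_a(x)\,\frac{\mathbb E(R\mid X=x,A=a)}{\mathbb E(R^2\mid X=x,A=a)} .$$
This probability may depend on the whole row, which poses no difficulty in a simulator.

### 2.2 Model architecture

Covariates and responses are rounded to the grid $n^{-3}\mathbb Z$, which represents finite precision. Let $\mathcal Z$ be the finite set of rounded rows. For $z\in\mathcal Z$, let $\mu_z$ be the total weight of the context rows that round to $z$. Write $|\mu|=\sum_z\mu_z$ and $\nu=\mathbb E_P\mu$. The vector $\nu$ has total mass $n$ and depends only on $Q_P$.

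Every possible context row or query $v$ has a token $\mathbf h(v)\in\mathbb R^{d_{\rm tok}}$, initialized by an affine embedding. Each layer replaces $\mathbf h(v)$ by an affine function of $\mathbf h(v)$ plus one of the following terms.

- **Weighted attention.** This is a sum over heads of $\sum_z\mu_z\alpha(v,z)B_V\mathbf h(z)$, where
$$\alpha(v,z)=\frac{e^{\ell(v,z)}}{\sum_{z'}\mu_{z'}e^{\ell(v,z')}},\qquad \ell(v,z)=\{B_Q\mathbf h(v)\}^\top B_K\mathbf h(z).$$
- **Feed-forward network (FFN).** This is $B_2\,\mathrm{GELU}\{B_1\mathbf h(v)+b_1\}$.
- **Normalization.** This is $B_2\mathbf h(v)/\{\varepsilon+|B_1\mathbf h(v)|^2\}^{1/2}$.

The attention rule is that of Xia et al. (2026). The output $o(\mu,x)\in\mathbb R^q$ is affine in the final query token, and $o(0,x)=0$. The prediction is $f=\sigma(o)$, applied coordinatewise. Here $\sigma$ is a fixed smooth clipping function: it is bounded, is 1-Lipschitz, has bounded derivatives, and equals the identity on $[-1,1]$.

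A network has *size* $(L,B)$ if it has $L$ layers, at least one of which is attention, and if $B$ bounds $n^3$, $1/\varepsilon$, all dimensions, all head counts and all parameter magnitudes. We put
$$\lambda=dL\log B .$$

The *pre-activations* are the following functions of $\mu$, over all layers, heads and tokens:

- the GELU inputs, the logits $\ell(v,z)$ and the coordinates of $o$;
- the logarithms $\log\sum_z\mu_ze^{\ell(v,z)}$ and $\log\{\varepsilon+|B_1\mathbf h(v)|^2\}$.

Each is real analytic near every nonzero $\mu\ge0$.

### 2.3 Training objective

Write $\partial_z=\partial/\partial\mu_z$, so that $\partial_zu$ is an influence function in the sense of Hampel (1974). For $\mathbf z\in\mathcal Z^a$, put $\partial_{\mathbf z}=\partial_{z_1}\cdots\partial_{z_a}$ and $\nu_{\mathbf z}=\nu_{z_1}\cdots\nu_{z_a}$. Define
$$I_{a,j}(u)=\sum_{\mathbf z\in\mathcal Z^a}\nu_{\mathbf z}\max_{\mathbf z'\in\mathcal Z^j}|\partial_{\mathbf z}\partial_{\mathbf z'}u(\mu)| .$$
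A network is *$(\Gamma,r)$-stable* on a context if $\mu\ne0$ and every pre-activation $u$ satisfies
$$\sum_{a+j\ge1}\frac{r^j\,I_{a,j}(u)}{\Gamma^a\,a!\,j!}\le1. \tag{2.1}$$
The first-order terms say that one row has influence at most $1/r$ and that the total influence is at most $\Gamma$. For example, a kernel average over $N$ rows has $\Gamma\asymp1$ and $r\asymp N$. The same average multiplied by $\sqrt N$, as in a significance test, has $\Gamma\asymp r\asymp\sqrt N$.

For pretraining, draw $M$ independent tasks from a distribution $\Pi^{\rm train}$. Each supplies a context $\mathcal D^{(t)}$ and $m$ independent queries. We use the normalized weighted loss of Xia et al. (2026),
$$\widehat{\mathcal R}(f)=\frac1M\sum_{t=1}^M\frac{\sum_{j=1}^mW^Q_{tj}\,|f(\mathcal D^{(t)},X^Q_{tj})-Y^Q_{tj}|^2}{\sum_{j=1}^mW^Q_{tj}},$$
again with $0/0=0$.

Fix an architecture of size $(L,B)$ with $\mathsf p$ parameters, where $B$ is a power of two. Let $\mathcal F$ consist of its networks with parameters in $B^{-1}\mathbb Z\cap[-B,B]$. Given $\Gamma$, $r$ and $N$, let $\widehat{\mathcal F}\subseteq\mathcal F$ contain the networks that fail to be $(\Gamma,r)$-stable on at most $M/N^2$ pretraining contexts. The pretrained model is any $\widehat f\in\widehat{\mathcal F}$. Its optimization error is $\mathcal E_{\rm opt}=\widehat{\mathcal R}(\widehat f)-\min_{\widehat{\mathcal F}}\widehat{\mathcal R}$. Both the loss and the constraint involve synthetic tasks only.

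## 3 Theoretical properties

The main theorem applies to any network, however it was trained, and needs no smoothness of the tasks.

**Theorem 3.1 (Invariance).** *For every $k\ge1$ there are constants $C_1,C_2$, depending only on $k$ and $q$, with the following property. Let $f$ have size $(L,B)$, let $\Gamma\ge1$ and $0<r\le n$, and suppose that*
$$\Delta:=\Gamma\,(B_W/r)^k\le\lambda^{-C_1}. \tag{3.1}$$
*Let $\delta$ be the probability that $f$ is not $(\Gamma,r)$-stable on a context from a task $P'$. Then the following hold for every task $P\sim_kP'$.*

*(i) On a context from $P$, the network is $(1200\Gamma,r/1200)$-stable with probability at least $1-C_2(\delta+n^{-k})$.*

*(ii) For every query $x$, and every smooth $\psi$ whose partial derivatives of orders $0,\dots,k+1$ are bounded by one,*
$$|\mathbb E_P\psi\{o(\mu,x)\}-\mathbb E_{P'}\psi\{o(\mu,x)\}|\le C_2(\delta+\Delta).$$

*(iii) The risks satisfy $|\mathcal E_P(f)-\mathcal E_{P'}(f)|\le C_2(\delta+\Delta)$.*

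Both error terms are determined by the behaviour of the network on $P'$. Stability on the unseen task $P$ is a conclusion. This matters because contexts from $P$ and $P'$ can differ in order $n$ units of weight, and so can lie far outside the region in which (2.1) controls the Taylor series. With $k=2$ and $P'=P^\dagger$, the theorem determines the risk on a causal task from a single missing-data task.

At fixed depth, stability follows from a condition that involves no derivatives.

**Proposition 3.1.** *Let $8\le r_0\le n$. Suppose that inserting any rows of total weight at most $r_0$ into a context changes no pre-activation by more than one. Then the network is $(n/r,r)$-stable on that context with $r=r_0\lambda^{-CL}$, where $C$ depends only on $q$.*

Suppose that $L$ and $B_W$ are fixed and $\lambda=n^{o(1)}$. If the insertion condition holds under $P'$ with probability tending to one and $r_0=n^{1/(k+1)+\epsilon}$, then $\Delta\to0$ and (3.1) holds. The risk difference therefore vanishes uniformly over $P\sim_kP'$. The next theorem shows that this exponent and the order of $\Delta$ are both optimal.

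**Theorem 3.2 (Sharpness).** *Fix tasks $P\sim_kP'$ under which $X$ is uniform, $Y=0\in\mathbb R$, and $W$ is independent of $X$. Suppose that $\mathbb E_PW^{k+1}\ne\mathbb E_{P'}W^{k+1}$. There are $c,C>0$ such that, for all large $n$ and all $(\Gamma,r)$ with $8\le\Gamma\le\min(r^k,n/r)$, some network of size $(3,n^C)$ has the following properties. It is $(\Gamma,r)$-stable with probability at least $1-n^{-k-1}$ under both tasks, and*
$$|\mathbb E_P\sin o(\mu,x)-\mathbb E_{P'}\sin o(\mu,x)|\ge c\,\Gamma/r^k .$$
*If $\Gamma=r^k$, then also $\mathcal E_{P'}(f)\le C/n$ and $\mathcal E_P(f)\ge c$.*

For instance, $P$ may have weights uniform on $[1/2,3/2]$, with $P'$ the unweighted task when $k=1$ and the twin when $k=2$. The theorem has three consequences.

- Small pretraining risk alone does not imply transfer, even from the twin.
- Take $r=n^{1/(k+1)}$ and $\Gamma=r^k$. By Taylor's formula, (2.1) implies the insertion condition with $r_0=r$. Hence the exponent $1/(k+1)$ cannot be lowered.
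- In the regime $\Gamma\asymp r$ of standardized statistics, matching the population can fail. Theorem 3.1 with $k=2$ shows that matching the twin succeeds once $r$ exceeds a power of $\lambda$.

We now turn to pretraining. The assumptions concern the populations only.

**Assumption 1:** For $\Pi^{\rm train}$-almost every $P$, the covariate density under $Q_P$ lies in $[B_p^{-1},B_p]$.

**Assumption 2:** For $\Pi^{\rm train}$-almost every $P$, each coordinate of $m_P$ lies in the Hölder ball $\mathcal H^s([0,1]^d;B_m)$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $B_m$, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B_m$.

**Theorem 3.3 (Pretraining).** *Suppose Assumptions 1 and 2 hold, and let $N=n^{2s/(2s+d)}$. There are constants $C_3,C_4,C_5$, depending only on $d,q,s,B_W,B_p,B_m$, with the following property. Take $\Gamma=C_3$ and $r=N/C_3$. Let the architecture contain an FFN, an attention layer and another FFN in this order, with $d_{\rm tok}\ge C_4$ and FFN widths at least $(\log n)^{C_4}$. Suppose that*
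$$\log B\ge C_4\log^4n,\qquad L\log B\le n^{1/C_4},\qquad m\ge N,\qquad M\ge C_4N^2\,\mathsf p\log B .$$
*Then for all large $n$, with probability at least $1-1/n$ over pretraining, $\widehat{\mathcal F}$ is nonempty and*
$$\mathbb E_{P'\sim\Pi^{\rm train}}\ \sup_{P\sim_1P'}\mathcal E_P(\widehat f)\le C_5\,n^{-2s/(2s+d)}+\mathcal E_{\rm opt}, \tag{3.2}$$
$$\mathbb E_{P'\sim\Pi^{\rm train}}\ \sup_{P\sim_2P'}|\mathcal E_P(\widehat f)-\mathcal E_{P'}(\widehat f)|\le C_5\,n^{-4s/(2s+d)}. \tag{3.3}$$
*Expectations of suprema are outer expectations.*

The distribution $\Pi^{\rm train}$ may consist entirely of missing-data tasks. The supremum in (3.2) ranges over every way of sampling and weighting the population with weights bounded by $B_W$. The rate is minimax already for unweighted data (Stone, 1982). By (3.3), a task and its twin have the same risk up to the square of that rate, so leading constants also transfer. For the smallest admissible architecture, $n^{4s/(2s+d)}$ pretraining tasks suffice up to logarithmic factors.

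**Corollary 3.1 (Coverage of populations).** *In Theorem 3.3, let $\mathcal E_{\rm opt}\le1/N$. Suppose that the law of $Q_P$ under an evaluation distribution $\Pi^{\rm eval}$ has density at most $\kappa$ with respect to its law under $\Pi^{\rm train}$. Then, on the event of that theorem,*
$$\mathbb E_{P\sim\Pi^{\rm eval}}\,\mathcal E_P(\widehat f)\le\kappa(C_5+1)\,n^{-2s/(2s+d)} .$$
*If the evaluation tasks are those of Example 2 with uniformly bounded outcomes, the treatment rule $\arg\max_a\widehat f_a$ has mean regret $O(\sqrt\kappa\,n^{-s/(2s+d)})$.*

The distributions $\Pi^{\rm eval}$ and $\Pi^{\rm train}$ may be mutually singular. The assumption that remains is the density-ratio condition for ordinary unweighted prediction.

## 4 Discussion

For a stable weighted-attention network, the risk depends on the weight mechanism almost entirely through two moment measures. A missing-data simulator controls both, through its population and its observation probability. This gives a sufficient condition, with sharp exponents, for the transfer that Xia et al. (2026) observed. It also suggests a design rule: to prepare a model for a weighted application, simulate missingness with probability proportional to $w_1/w_2$.

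The results have limits. We have not checked stability for the released WeightedPFN, and the exponent $C_1$ is large. Theorem 3.3 is statistical and does not provide an efficient algorithm for the constrained optimization. The weights are bounded and independent across rows, which excludes weights estimated from the context itself. Finally, coverage of the populations is still assumed.

## Supplementary material

In Sections S1–S4, $C$ denotes constants depending only on $k$ and $q$. Throughout, $|\mu|\le n^2$, $\Gamma\ge1$ and $r\le n$.

### S1 Bounds on high-order influences

For a function $u$ analytic at $\mu\neq0$, put
$$c_i(u)=\sum_{a+j=i}\frac{r^jI_{a,j}(u)}{\Gamma^aa!\,j!},\qquad [u]_t=\sum_{i\ge1}c_i(u)t^i,\qquad [u]^K_t=\sum_{i=1}^Kc_i(u)t^i,$$
and $\|u\|_t=|u(\mu)|+[u]_t$. The network is $(\Gamma/t,tr)$-stable exactly when $[u]_t\le1$ for all pre-activations.

Leibniz's rule gives $c_i(uu')\le\sum_{i'\le i}c_{i'}(u)c_{i-i'}(u')$. Hence $\|\cdot\|_t$ is submultiplicative, and for analytic $g$,
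$$[g(u)]_t\le\sum_{i\ge1}\frac{|g^{(i)}(u(\mu))|}{i!}\,([u]_t)^i . \tag{S.1}$$
The same inequality holds with $[\cdot]^K_t$ on both sides.

Arrange the pre-activations in at most $D=2L+1$ levels, in order of computation. In an attention layer, the logits precede the logarithms. Put $u^\circ=e^{u-u(\mu)}$ for the two logarithmic types, and $u^\circ=u$ otherwise.

**Lemma S1.** *Let $t\le1$, and suppose that all $\alpha(v,z)\le1$ at $\mu$. If $[u']_t\le1$ for every pre-activation $u'$ of lower level than $u$, then $\|u^\circ\|_t\le e^{C\lambda}$.*

*Proof.* Consider a layer all of whose pre-activations satisfy $[u']_t\le1$.

In an FFN, the derivative of GELU is entire and bounded on $|\mathrm{Im}\,\zeta|\le2$. Cauchy's estimates and (S.1) give $\|\mathrm{GELU}(u')\|_t\le|u'(\mu)|+C$.

In a normalization layer, the multiplier is $e^{-u'/2}$, and its norm is at most $(eB)^{1/2}$.

In an attention layer, $\alpha$ is the exponential of a difference of two pre-activations, so $\|\alpha\|_t\le e^2$. Also $\|\mu_z\|_t\le3n^2$.

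Each such layer therefore multiplies one plus the largest norm of a token coordinate by at most $(B|\mathcal Z|)^C$. Since $\log|\mathcal Z|\le Cd\log B$, the token coordinates entering the computation of $u$ have norm at most $e^{C\lambda}$.

A non-logarithmic $u$ is affine or bilinear in these coordinates. For a normalization, $u^\circ$ is a quadratic in them divided by a number that is at least $1/B$. For attention,
$$u^\circ=\sum_z\alpha(v,z;\mu)\,\mu_z\,e^{\ell(v,z)-\ell(v,z;\mu)},$$
where the argument $\mu$ marks values frozen at the base point. The claim follows in each case. ∎

In the rest of Sections S1–S3, assume (3.1) with $C_1$ sufficiently large. Let $K=\lceil C\lambda^2\rceil$ with a large constant $C$, and set
$$t_0=1/600,\qquad t_l=t_0\{1-1/(2D)\}^l\ge t_0/2\quad(l\le D).$$
For $u$ of level $l$, write $t_u=t_l$ and $t_u^+=t_u(1+1/K)$. The next lemma shows that the orders up to $K$ control all orders, at a slightly larger radius.

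**Lemma S2.** *Suppose that $[u]^K_{t_u}+t_0\le1/12$ for all pre-activations. Then $|\mu|>B_W$, and every pre-activation satisfies*
$$[u]_{t_u^+}\le12\,([u]^K_{t_u}+t_0)\le1 .$$

*Proof.* The hypothesis gives $|\partial_zu|\le100/r$ for all $u$. For $u=\log\sum_z\mu_ze^{\ell(v,z)}$ we have
$$\partial_zu=\alpha(v,z)+\sum_{z'}\mu_{z'}\alpha(v,z')\,\partial_z\ell(v,z'),\qquad \sum_{z'}\mu_{z'}\alpha(v,z')=1 .$$
Thus $\alpha\le200/r\le1$ and $|\mu|\ge r/200>B_W$.

We use induction on the level $l$ of $u$. The induction hypothesis and Lemma S1 give $\|u^\circ\|_{t_{l-1}}\le e^{C\lambda}$. Since $t_u^+\le t_{l-1}$, splitting the series at order $K$ yields
$$[u^\circ]_{t_u^+}\le e\,[u^\circ]^K_{t_u}+(t_u^+/t_{l-1})^Ke^{C\lambda}\le e\,[u^\circ]^K_{t_u}+e^{1-K/(2D)+C\lambda}\le e\,[u^\circ]^K_{t_u}+t_0 .$$
This settles the case $u^\circ=u$. For logarithmic $u$, (S.1) gives $[u^\circ]^K_{t_u}\le2[u]^K_{t_u}$. Hence $[u^\circ]_{t_u^+}\le2e[u]^K_{t_u}+t_0\le1/2$. Applying (S.1) to the logarithm gives $[u]_{t_u^+}\le2[u^\circ]_{t_u^+}$, which completes the induction. ∎

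### S2 A smooth potential for stability

Let $J=K^3$. Let $p$ be the least even integer such that $2^p$ is at least each of $n^{k+1}$, $4(J+1)|\mathcal Z|^J$ and the number of pre-activations. Put $\tau=r/(10^6pJ^3)$. Then $p\le\lambda^C$ and $\tau\ge r\lambda^{-C}\ge2B_W$. Write $\mathbf e_z$ for the unit mass at $z$.

**Lemma S3.** *There is a positive function $\Psi$ of the nonzero contexts $\mu$, depending on the task only through $\nu$, with the following properties.*

*(a) If the network is $(\Gamma,r)$-stable at $\mu$, then $\Psi(\mu)\le2^{-p}$.*

*(b) If $\Psi(\mu)\le2^p$, then $|\mu|>B_W$ and the network is $(1200\Gamma,r/1200)$-stable at $\mu$.*

*(c) If $\Psi(\mu)\le2^p$, then each map $\zeta\mapsto\Psi(\mu+\zeta\mathbf e_z)$ extends holomorphically to $|\zeta|<\tau$. On this disc,*
$$\left|\frac{\Psi(\mu+\zeta\mathbf e_z)}{\Psi(\mu)}-1\right|\le\beta_z\le\frac12,\qquad\text{where}\quad\sum_z\nu_z\beta_z\le\lambda^C\,\Gamma\tau .$$

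*Proof.* **Construction.** Fix a pre-activation $u$, and put $\rho=t_ur$, $\gamma=t_u/\Gamma$ and $\eta=t_0n^{-K}/6$. For $0\le a\le K$, $\mathbf z\in\mathcal Z^a$ and $0\le j\le J$ with $a+j\ge1$, define the vector
$$b_j=\bigl(\rho^j\,\partial_{\mathbf z}\partial_{\mathbf z'}u(\mu)/j!\bigr)_{\mathbf z'\in\mathcal Z^j}.$$
For this $\mathbf z$, let $b$ be the concatenation of all the $b_j$ and one further coordinate equal to $\eta$. With $|\cdot|_p$ the $\ell_p$ norm, set
$$\phi_j(\mathbf z)=\bigl|\bigl(b_j,\ b/(J+1)\bigr)\bigr|_p,\qquad S_u=t_0+\sum_{a=0}^K\frac{\gamma^a}{a!}\sum_{\mathbf z\in\mathcal Z^a}\nu_{\mathbf z}\sum_j\phi_j(\mathbf z),\qquad \Psi=\sum_u\Bigl(\frac{S_u}{24t_0}\Bigr)^p .$$

**Parts (a) and (b).** The vector defining $\phi_j$ has at most $2^p$ coordinates, so its $\ell_p$ norm is at most twice its maximum norm. Therefore
$$\sum_j|b_j|_\infty\le\sum_j\phi_j\le4\sum_j|b_j|_\infty+2\eta .$$
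Since $\sum_{a\le K}(\gamma n)^a/a!\le en^K$, this gives
$$[u]^K_{t_u}+t_0\le S_u\le4[u]_{t_u}+2t_0 .$$
Stability implies $[u]_{t_u}\le t_0$, so $S_u\le6t_0$, and (a) follows. If $\Psi\le2^p$, then every $S_u\le48t_0\le1/12$. Lemma S2 now gives (b), together with
$$[u]_{t_u^+}\le12S_u\le1. \tag{S.2}$$

**Part (c): the change in one coordinate.** Put
$$M_j(\mathbf z)=\max_{\mathbf z'\in\mathcal Z^j}|\partial_{\mathbf z}\partial_{\mathbf z'}u(\mu)|,\qquad U(\mathbf z,z)=\sum_{i\ge0}\frac{(\rho+\tau)^i}{i!}M_i(\mathbf z,z).$$
Expand each coordinate of $b$ at $\mu+\zeta\mathbf e_z$ in powers of $\zeta$. For $|\zeta|<\tau$, a coordinate of $b_j$ changes by at most
$$\frac{\rho^j}{j!}\sum_{i\ge1}\frac{\tau^i}{i!}M_{j+i-1}(\mathbf z,z)\le\tau U(\mathbf z,z).$$
We show next that $U$ is finite. By real analyticity, these series then equal the true values whenever $\mu+\zeta\mathbf e_z$ is real, nonnegative and nonzero.

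**A pointwise bound on $U$.** Since $M_i(\mathbf z,z)\le M_{i+1}(\mathbf z)$ and $\tau/\rho\le1/J$,
$$\rho\,U(\mathbf z,z)\le\sum_{j\ge1}j\,e^{j/J}\,\frac{\rho^jM_j(\mathbf z)}{j!}.$$
The terms with $j\le J$ total at most $eJ^2|b|_\infty$. By (S.2),
$$M_j(\mathbf z)\le I_{0,a+j}(u)\le(a+j)!\,\{\rho(1+1/K)\}^{-a-j}.$$
As $\rho\ge1$ and $a\le K$, the remaining terms total at most
$$\sum_{j>K^3}(2j)^{K+1}e^{-j/(4K)}\le e^{-K^2/8}\le\eta\le|b|_\infty .$$
Thus $\rho U\le4J^2|b|_\infty$. Using $\phi_j\ge|b|_\infty/(2J)$ and $\rho\ge r/1200$, we obtain
$$2\tau U(\mathbf z,z)\le16J^3(\tau/\rho)\,\phi_j(\mathbf z)\le\phi_j(\mathbf z)/(32p). \tag{S.3}$$

**An averaged bound on $U$.** Because $\rho+\tau\le\rho(1+1/K)$, (S.2) also gives
$$\sum_{a\le K}\frac{\gamma^a}{a!}\sum_{\mathbf z,z}\nu_{\mathbf z}\nu_zU(\mathbf z,z)=\sum_{a\le K,\ i\ge0}\frac{\gamma^a(\rho+\tau)^i}{a!\,i!}I_{a+1,i}(u)\le\frac{12(K+1)}{\gamma}\,S_u. \tag{S.4}$$

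**The change in $\Psi$.** Let $y\neq0$ be a real vector, and let $y'$ be a complex vector with $|y'|_p=\epsilon|y|_p$ and $p\epsilon\le1/4$. Since $p$ is even, the binomial theorem and Minkowski's inequality give
$$\Bigl|\sum_i(y_i+y'_i)^p-|y|_p^p\Bigr|\le\{(1+\epsilon)^p-1\}|y|_p^p\le2p\epsilon\,|y|_p^p .$$
The principal $p$th root of the sum is therefore holomorphic in $y'$ and differs from $|y|_p$ by at most $4|y'|_p$.

Apply this to the vector defining $\phi_j$. Its change has $\ell_p$ norm at most $2\tau U$, so by (S.3), $\phi_j$ extends holomorphically and changes by at most $8\tau U$. Hence $S_u$ changes by at most $\beta_{u,z}S_u$, where
$$\beta_{u,z}S_u=\sum_{a\le K}\frac{\gamma^a}{a!}\sum_{\mathbf z}\nu_{\mathbf z}\sum_j8\tau U(\mathbf z,z).$$
By (S.3), $\beta_{u,z}\le1/(8p)$. By (S.4), $\sum_z\nu_z\beta_{u,z}\le\lambda^C\Gamma\tau$. The relative change of $S_u^p$ is at most $2p\beta_{u,z}$. Thus (c) holds with $\beta_z=2p\sum_u\beta_{u,z}S_u^p\big/\sum_uS_u^p$. ∎

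### S3 Proof of Theorem 3.1

The two tasks share $\nu$, and hence $\Psi$. Put $\Psi(0)=\infty$, and define
$$V=\frac{\Psi}{1+\Psi},\qquad G=\psi\{o(\cdot,x)\},\qquad H=G\,(1-V),$$
with $V(0)=1$. Let $\mu^i$ be a context whose first $i$ rows come from $P$ and whose other rows come from $P'$. By Lemma S3(a), $\mathbb EV(\mu^0)\le\delta+2^{-p}$.

Fix $i$, and condition on the context $\mu$ formed by all rows other than row $i$. Both $\mu^i$ and $\mu^{i-1}$ have the form $\mu+W\mathbf e_Z$, with the rounded row $(Z,W)$ drawn from $P$ and from $P'$, respectively.

**Case 1: $\Psi(\mu)\le2^p$.** On the disc of Lemma S3(c), $\Psi$ has positive real part, so $|1+\Psi|\ge1$. Therefore
$$|V(\mu+\zeta\mathbf e_z)-V(\mu)|\le\beta_zV(\mu).$$
In particular, $V(\mu)\le2V(\mu^{i-1})$. For $0\le w\le B_W$ and $1\le j\le k+1$, Cauchy's estimates give
$$|\partial_z^jV(\mu+w\mathbf e_z)|\le C\beta_zV(\mu)\,\tau^{-j}. \tag{S.5}$$

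Put $\rho_0=r/1200$ and
$$\omega_z=\sum_{c=1}^q\sum_{j\ge1}\rho_0^j\,|\partial_z^jo_c(\mu,x)|/j! .$$
By Lemma S3(b), $\omega_z\le q$ and
$$\sum_z\nu_z\omega_z\le\rho_0\sum_{c=1}^q\sum_{j\ge0}\rho_0^jI_{1,j}(o_c)/j!\le q\,\Gamma r .$$
For the same $w$ and $j$, Cauchy's estimates and the chain rule give
$$|\partial_z^jG(\mu+w\mathbf e_z)|\le C\omega_zr^{-j}. \tag{S.6}$$
Since $\tau\le r$, (S.5) and (S.6) imply
$$|\partial_z^{k+1}H(\mu+w\mathbf e_z)|\le C\omega_zr^{-k-1}+C\beta_zV(\mu)\tau^{-k-1}.$$

Expand $V(\mu+W\mathbf e_Z)$ and $H(\mu+W\mathbf e_Z)$ in $W$ to order $k$. The Taylor polynomials have equal expectations under $P$ and $P'$, because $P\sim_kP'$. For any $g\ge0$, both tasks satisfy
$$\mathbb E\{W^{k+1}g(Z)\}\le\frac{B_W^k}{n}\sum_z\nu_zg(z).$$
Apply this to the remainders. The conditional expectations of $V$ differ by at most $\lambda^C\Delta V(\mu)/n$. Those of $H$ differ by at most $C\Delta/n+\lambda^C\Delta V(\mu)/n$. We choose $C_1$ so large that $\lambda^C\Delta\le1/2$.

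**Case 2: $\Psi(\mu)>2^p$.** We claim that $\Psi(\mu+w\mathbf e_z)\ge2^{p-1}$ for all $z$ and all $0\le w\le B_W$. Otherwise Lemma S3 applies at $\mu+w\mathbf e_z$. Part (b) shows that $\mu\ne0$, and part (c) with $\zeta=-w$ gives $\Psi(\mu)<2^p$, a contradiction. Thus $1-V$ and $|H|$ are at most $2^{1-p}$ at both $\mu^i$ and $\mu^{i-1}$.

**Conclusion.** Combining the two cases gives
$$\mathbb EV(\mu^i)\le(1+1/n)\,\mathbb EV(\mu^{i-1})+2^{1-p},$$
$$|\mathbb EH(\mu^i)-\mathbb EH(\mu^{i-1})|\le\{C\Delta+\mathbb EV(\mu^{i-1})\}/n+2^{2-p}.$$
Since $2^p\ge n^{k+1}$, the first inequality yields $\max_i\mathbb EV(\mu^i)\le C(\delta+n^{-k})$. We have $V>1/2$ whenever $\Psi>2^p$, so Markov's inequality and Lemma S3(b) prove (i).

Sum the second inequality over $i$, and use $|G-H|\le V$ and $n^{-k}\le\Delta$. This proves (ii).

For (iii), apply (ii) to a fixed multiple of $\psi(o)=|\sigma(o)-m_P(x)|^2$. Then integrate over $x$, using $Q_P=Q_{P'}$ and $m_P=m_{P'}$. ∎

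### S4 Proof of Proposition 3.1

Inserting weight $r_0$ at $z$ changes both $\ell(v,z)$ and the logarithm of the attention denominator by at most one. After the insertion, that denominator is at least $r_0e^{\ell(v,z)}$. Hence $\alpha(v,z)\le e^2/r_0\le1$ at $\mu$.

Define the seminorms with $(\Gamma,r)=(n/r_0,r_0)$. Since $I_{a,j}\le n^aI_{0,a+j}$, we have $c_i\le(2r_0)^iI_{0,i}/i!$.

Suppose that all pre-activations below the level of $u$ satisfy $[u']_t\le1$. By Lemma S1, $\|u^\circ\|_t\le2^{K'}$ with $K'=\lceil C\lambda\rceil$. Put $\rho=tr_0/2$. On the set $\{\xi\ge0:|\xi|\le\rho\}$, the function $u^\circ(\mu+\xi)-u^\circ(\mu)$ is bounded by two. It is also within one of its Taylor polynomial of degree $K'$. That polynomial is therefore bounded by three.

Markov's polynomial inequality states that $\sup_{[0,1]}|g'|\le2K'^2\sup_{[0,1]}|g|$ when $g$ has degree at most $K'$. Iterating it along the segment from $0$ to $\xi$ bounds the $i$th derivative of $u^\circ$ in direction $\xi$ by $3(2K'^2)^i$, for $i\le K'$.

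By polarization, $i!$ times a mixed partial derivative of order $i$ is a signed sum of $2^i$ directional derivatives. Each direction is a sum of at most $i$ unit masses. Hence, for $1\le i\le K'$,
$$I_{0,i}(u^\circ)\le\frac{2^i}{i!}\Bigl(\frac i\rho\Bigr)^i\,3(2K'^2)^i,\qquad c_i(u^\circ)\le3\,(16eK'^2/t)^i .$$
Take $t'=t/(10^3K'^2)$, and bound the orders above $K'$ using $\|u^\circ\|_t\le2^{K'}$. This gives $[u^\circ]_{t'}\le1/2$, so $[u]_{t'}\le1$ by (S.1).

Starting from $t=1$ and passing through at most $D$ levels, we obtain $[u]_t\le1$ for all $u$ with $t=\lambda^{-CL}$. ∎

### S5 Polynomial layers and proof of Theorem 3.2

From now on, $\|\cdot\|$ and $[\cdot]$ refer to $t=1$. The next lemma uses the classical finite-difference construction of monomials (Mhaskar, 1996).

**Lemma S4.** *Let $g$ be a polynomial in $J_0$ variables, with degree at most $D_0\ge2$ and coefficients bounded by $R\ge D_0+2$. Let $B$ be a power of two with $\log B\ge CD_0^2\log R$, where $C$ depends only on $J_0$. There is an FFN of width $(D_0+2)^{J_0+1}$, with parameters in $B^{-1}\mathbb Z\cap[-B,B]$, with the following property. Whenever its inputs satisfy $\|y_i\|\le R$, its GELU inputs have norm at most one and its output is within $1/R$ of $g(y)$ in norm.*

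*Proof.* Let $i\in\{D_0,D_0+1\}$ be even. Adjoin $y_0=1$, and write every monomial as $y^\alpha$ with $|\alpha|=i$. The Taylor coefficients of GELU at zero are bounded by one, and
$$|\mathrm{GELU}^{(i)}(0)|=i\,(i-3)!!/\sqrt{2\pi}\ge1/2 .$$
For $\epsilon iR\le1/2$, taking finite differences of the Taylor series gives
$$\Bigl\|\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\mathrm{GELU}(\epsilon\beta^\top y)-\epsilon^i\,\mathrm{GELU}^{(i)}(0)\,y^\alpha\Bigr\|\le2^{i+1}(\epsilon iR)^{i+1}.$$
Divide by $\epsilon^i\mathrm{GELU}^{(i)}(0)$ and sum over the monomials of $g$. A dyadic $\epsilon$ of order $R^{-C'D_0}$ makes the total error at most $1/(2R)$. The output weights are at most $R^{C''D_0^2}$. Rounding them to $B^{-1}\mathbb Z$ adds an error of at most $1/(2R)$. ∎

*Proof of Theorem 3.2.* Constants may now depend on $P$ and $P'$. Put $\Delta_0=\Gamma/r^k\in[n^{-k},1]$. Divide the rows into $n^3+1$ cells according to the rounded first covariate, and let $\bar\mu_i$ be the total weight in cell $i$. Define
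$$U=\frac1n\sum_i\bar\mu_i^{k+1},\qquad T=\Bigl(\frac n{|\mu|}\Bigr)^{k+1}U=n^k\sum_i\Bigl(\frac{\bar\mu_i}{|\mu|}\Bigr)^{k+1}.$$
Let $\Omega$ be the event that $|\mu|\ge n/2$ and no cell holds more than $k+2$ rows. Under either task, Hoeffding's inequality and a union bound give
$$\mathbb P(\Omega^c)\le e^{-cn}+n^{k+3}n^{-3(k+2)}\le n^{-k-1}.$$

**Influences.** Work on $\Omega$. The function $|\mu|$ has seminorm $n/\Gamma+r\le n/4\le|\mu|/2$. Hence $[\log|\mu|]\le1$ and $\|n/|\mu|\|\le C$.

A mixed derivative of $U$ vanishes unless it has order at most $k+1$ and all its indices lie in one cell. In that case it is at most $C/n$. Every cell has $\nu$-mass at most one. Therefore $U\le C$ and
$$[U]\le C\,(r^{k+1}/n+r^k/\Gamma)\le C/\Delta_0 .$$
For a small constant $c_0>0$, the function $o^*=c_0\Delta_0(T-\mathbb E_{P'}W^{k+1})$ thus satisfies $\|o^*\|\le1/2$.

**The network.** On the grid, the indicator of a cell is a combination of three ReLUs. Moreover $|\mathrm{GELU}(\Lambda t)/\Lambda-\max(t,0)|\le1/\Lambda$. One FFN therefore computes all cell indicators to within $4/\Lambda$.

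Attention with zero logits then returns each $\bar\mu_i/|\mu|$ to within $C/\Lambda$ in norm. A second FFN applies Lemma S4 to each of these coordinates to form its $(k+1)$th power. Taking $\Lambda$ and $R$ to be sufficiently large powers of $n$, rounded to powers of two, we obtain a network of size $(3,n^C)$ with $\|o-o^*\|\le n^{-k-1}$ on $\Omega$.

The first-layer pre-activations and the logits do not depend on $\mu$. All the other pre-activations have been bounded above. The network is therefore stable on $\Omega$.

**Separation.** With probability $1-O(1/n)$, no two rows share a cell. In that case
$$T=\frac{n^{-1}\sum_iW_i^{k+1}}{(n^{-1}\sum_iW_i)^{k+1}} .$$
Under each task, it follows that $\mathbb E[(T-\mathbb EW^{k+1})^2\mathbf 1_\Omega]\le C/n$. Hence $\mathbb E_{P'}\sin o=O(\Delta_0/\sqrt n)$, whereas
$$\mathbb E_P\sin o=\sin\{c_0\Delta_0(\mathbb E_PW^{k+1}-\mathbb E_{P'}W^{k+1})\}+O(\Delta_0/\sqrt n).$$
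This proves the lower bound. When $\Delta_0=1$, the same estimates give both risk bounds, because the target is zero and $f=o$ on $\Omega$. ∎

### S6 Proofs of Theorem 3.3 and Corollary 3.1

Constants now depend on $d,q,s,B_W,B_p,B_m$. Like Ching et al. (2026), we compare with a network that computes a local polynomial estimator. In addition, we must show that this network is stable.

**Lemma S5.** *Under the conditions of Theorem 3.3, there is an $f^*\in\mathcal F$ with the following properties. On every task satisfying the bounds in Assumptions 1 and 2, $\mathcal E_P(f^*)\le C/N$, and $f^*$ is $(C_3,N/C_3)$-stable with probability at least $1-n^Ce^{-cN}$.*

*Proof.* **The estimator.** Choose $h$ with $h^{-2}=\lceil n^{2/(2s+d)}\rceil$, so that $nh^d\asymp h^{-2s}\asymp N$. Let $\varphi$ be the vector of monomials of degree less than $s$, with $\varphi_1=1$. For a grid point $x$ and a row $z=(x_z,y_z)$, put $\xi_z=(x_z-x)/h$ and
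$$A=\frac1N\sum_z\mu_ze^{-|\xi_z|^2}\varphi(\xi_z)\varphi(\xi_z)^\top,\qquad b=\frac1N\sum_z\mu_ze^{-|\xi_z|^2}\varphi(\xi_z)y_z^\top .$$
The domain contains a cube of side $h$ with a corner at $x$, and rounding changes $\xi$ by $o(1)$. By Assumption 1, $cI\preceq\mathbb EA\preceq CI$.

Each entry of $NA$ and $Nb$ is a sum of independent bounded terms with total variance $O(N)$. Apply Bernstein's inequality and a union bound over the grid. This gives an event $\Omega$, of probability at least $1-n^Ce^{-cN}$, on which $|\mu|\ge n/2$ and, for all grid points $x$,
$$cI\preceq A\preceq CI,\qquad |b|\le C .$$

Let $\widehat m(x)$ be the first row of $A^{-1}b$. Let $\theta$ contain the Taylor coefficients of $m_P$ at $x$ in the variable $\xi$. By Assumption 2, the entries of $b-A\theta$ have mean $O(h^s)$ and variance $O(1/N)$. Rounding the rows and the query contributes $O(n^{-3\min(s,1)})=O(h^s)$. Thus
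$$\mathbb E\bigl[|\widehat m(x)-m_P(x)|^2\mathbf 1_\Omega\bigr]\le C/N. \tag{S.7}$$

**A polynomial version.** Put $\bar A=A/A_{11}$ and $\bar b=b/A_{11}$. For a small constant $\omega$, the operator norm of $I-\omega\bar A$ is at most $1-c$ on $\Omega$. Let $g$ be the first row of
$$\omega\sum_{0\le i\le C\log n}(I-\omega\bar A)^i\,\bar b .$$
Then $|g-\widehat m|\le1/n$ on $\Omega$. As a function of $(\bar A,\bar b)$, $g$ is bounded by a constant on a complex polydisc of constant radius around the observed value.

A linear form $N^{-1}\sum_z\mu_z\chi(z)$ has seminorm
$$N^{-1}\Bigl\{\Gamma^{-1}\sum_z\nu_z|\chi(z)|+r\max_z|\chi(z)|\Bigr\}.$$
For the entries of $A$ and $b$, this is at most $C/C_3$. Submultiplicativity and Cauchy's estimates therefore give $[\log A_{11}]\le1/2$ and $[g]\le1/2$ on $\Omega$, once $C_3$ is large. Likewise $[\log|\mu|]\le1/2$.

**The network.** By Lemma S4, the first FFN computes $|x_z|^2$ and the finitely many monomials $x_z^\alpha$ and $y_zx_z^\alpha$ with $|\alpha|\le2\lceil s\rceil$, each to within $e^{-\log^3n}$. Its pre-activations do not depend on $\mu$.

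The attention layer uses the logits $h^{-2}(2x^\top x_z-|x_z|^2)$, which also do not depend on $\mu$. If the features were exact, it would return the kernel averages of these monomials, each of norm $O(1)$ on $\Omega$. Its logarithmic pre-activation would be $\log A_{11}$ plus a constant. The feature errors change these functions by at most $n^Ce^{-\log^3n}$ in norm.

The function $g$ is a polynomial in $x$ and these averages. It has degree $O(\log n)$ and coefficients at most $e^{C\log^2n}$. By Lemma S4, the second FFN produces an output with $\|o-g\|\le1/n$.

Set all remaining layers to the identity and all unused heads to zero. Their pre-activations are constants or $\log|\mu|$. The resulting network $f^*$ is stable on $\Omega$. Its risk bound follows from (S.7), because $\sigma$ is bounded, is 1-Lipschitz and fixes $m_P$. ∎

*Proof of Theorem 3.3.* We first bound the bias of the normalized loss. Condition on a task and its context. Let $\bar W$ and $\bar U$ be the query averages of $W$ and $W|f-Y|^2$. Put $\theta=\mathbb E\bar U$ and $\widehat\theta=\bar U/\bar W$. Then
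$$\widehat\theta-\theta=(\bar U-\theta\bar W)+(\widehat\theta-\theta)(1-\bar W),$$
also when $\bar W=0$. The first term has mean zero, and $\widehat\theta$ is bounded. Squaring gives $\mathbb E(\widehat\theta-\theta)^2\le C/m$. Taking expectations and applying the Cauchy–Schwarz inequality then gives $|\mathbb E\widehat\theta-\theta|\le C/m$.

Consequently, $\mathbb E\widehat{\mathcal R}(f)$ equals $\mathbb E_{P'\sim\Pi^{\rm train}}\mathcal E_{P'}(f)$, plus a term free of $f$, plus $O(1/N)$.

Let $\delta_{P'}(f)$ be the probability of instability under $P'$, and let $\bar\delta(f)$ be its mean over $\Pi^{\rm train}$. We have $\log|\mathcal F|\le3\mathsf p\log B$. For large $C_4$ and $n$, the following statements hold together with probability at least $1-1/n$.

1. Every $f\in\mathcal F$ satisfies $|\widehat{\mathcal R}(f)-\mathbb E\widehat{\mathcal R}(f)|\le1/N$. This follows from Hoeffding's inequality and a union bound.
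2. Every $f\in\widehat{\mathcal F}$ satisfies $\bar\delta(f)\le2/N^2$. By Chernoff's bound, any other $f$ belongs to $\widehat{\mathcal F}$ with probability at most $e^{-M/(4N^2)}$.
3. We have $f^*\in\widehat{\mathcal F}$. By Lemma S5 and Markov's inequality, this fails with probability at most $N^2n^Ce^{-cN}$.

On this event, comparison with $f^*$ gives
$$\mathbb E_{P'}\mathcal E_{P'}(\widehat f)\le C/N+\mathcal E_{\rm opt},\qquad \bar\delta(\widehat f)\le2/N^2 .$$
For $k\in\{1,2\}$ we have $\Delta\le CN^{-k}$. Condition (3.1) holds because $L\log B\le n^{1/C_4}$. Theorem 3.1(iii) therefore yields
$$\sup_{P\sim_kP'}|\mathcal E_P(\widehat f)-\mathcal E_{P'}(\widehat f)|\le C\{\delta_{P'}(\widehat f)+N^{-k}\}.$$
Averaging over $P'$ proves (3.2) and (3.3). ∎

*Proof of Corollary 3.1.* Draw $P$ from $\Pi^{\rm eval}$. Then draw $P'$ from $\Pi^{\rm train}$ conditionally on $Q_{P'}=Q_P$. We have $P\sim_1P'$, and the law of $P'$ is at most $\kappa\Pi^{\rm train}$. The risk bound follows from (3.2).

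In Example 2, let $\eta_a(x)=\mathbb E(R\mid X=x,A=a)$ and $\bar V=\mathbb E\sum_a\eta_a(X)$. Then
$$m_{P,a}=\frac{\eta_a}{\sum_b\eta_b},\qquad Q_P(dx)=\bar V^{-1}\sum_b\eta_b(x)\,P(dx).$$
For $\widehat a=\arg\max_a\widehat f_a$, we have $\max_am_{P,a}-m_{P,\widehat a}\le\sqrt2\,|\widehat f-m_P|$. Hence the regret satisfies
$$\mathbb E\bigl\{\max_a\eta_a(X)-\eta_{\widehat a}(X)\bigr\}\le\bar V\{2\,\mathcal E_P(\widehat f)\}^{1/2}.$$
Averaging over $P$ and applying Jensen's inequality completes the proof. ∎

## References

Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. (2026). Scaling limits of long-context Transformers. arXiv:2605.08505.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34.

Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W. G., and Samworth, R. J. (2026). Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014.

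Giovagnini, F., Kotitsas, S., and Romito, M. (2026). Universality in deep neural networks: An approach via the Lindeberg exchange principle. arXiv:2605.02771.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69.

Kim, J., Nakamaki, T., and Suzuki, T. (2024). Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*.

Kish, L. (1965). *Survey Sampling*. Wiley.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169.

Liu, C., Xie, C., Tan, F., Zeng, Y., and Zhu, L. (2026). A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081.

Ma, T., Wang, T., and Samworth, R. J. (2025). Optimal in-context adaptivity and distributional robustness of Transformers. arXiv:2510.23254.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8.

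Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171.

Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*.

Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Annals of Probability*, 21.

Srakar, A. (2026). Central limit theorem and Gaussian fluctuations for mean-field Transformer dynamics. arXiv:2612.11871.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Tao, T. and Vu, V. (2011). Random matrices: Universality of local eigenvalue statistics. *Acta Mathematica*, 206.

Tolkowsky, S., Mendelson, S., Gafniel, B. E., Ardazi, S., Ben Shoham, O., and Bechler, S. (2026). Inverse propensity weighting for in-context treatment effect estimation. arXiv:2612.41970.

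Xia, J., He, Y., Kong, D., and Lin, Z. (2026). Tabular foundation models for weighted regression and classification. arXiv:2611.29789.

Zadrozny, B., Langford, J., and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107.
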